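# Unconditional Guarantees for Weighted Low Rank Approximation via Triangular Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm for weighted low rank approximation has an additive error guarantee whenever some good solution has Frobenius norm comparable to that of the input. This assumption holds automatically for uniform weights. We ask for which other weights it does, and answer the question for binary weights: exactly those of bounded *triangular rank* $\tau$. The same condition characterizes when the greedy algorithm, and also the SVD of the zero-filled matrix, succeed with rank independent of the dimensions. A two-threshold version characterizes the greedy algorithm for arbitrary weights.

Our main tool is an inequality for the nuclear norm of completions, which is sharp in rank one. It shows that for every mask, the greedy algorithm needs $\Theta(\tau)$ steps in the worst case to compete with rank one at constant accuracy. For any fixed rank it needs $\mathrm{poly}(\tau)$ steps, while zero-filling can need rank $2^{\Omega(\tau)}$. We also obtain a relative error approximation scheme, with no increase in rank, for masks of bounded triangular rank.

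## 1 Introduction

In weighted low rank approximation, we are given $A\in\mathbb R^{d\times n}$, weights $W\in[0,1]^{d\times n}$ and an integer $k$. We seek a matrix $L$ of rank at most $k$ with a small value of

$$Cost(L):=\sum_{i,j}W_{ij}(A_{ij}-L_{ij})^2 .$$

Let $\mathrm{OPT}_k$ be the infimum. We call $W$ a *mask* if its entries are $0$ or $1$. The problem is NP-hard already for masks and $k=1$ [Gillis and Glineur, 2011], so known algorithms restrict either the weights or the solution.

The first approach was taken by [Razenshteyn et al., 2016], who give an approximation scheme when $W$ has bounded real rank (see also [Woodruff and Yasuda, 2024]). For masks, [Musco et al., 2021] analyze *zero-filling*, which outputs a truncated SVD of the entrywise product $W\circ A$. They show that rank $k2^{R}$ gives cost at most $\mathrm{OPT}_k+2\epsilon\|W\circ A\|_F^2$. Here $R$ is the cost of a randomized communication protocol for $W$ that is always correct on zeros and errs with probability at most $\epsilon$ on ones.

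The second approach was taken by [Bhaskara et al., 2021]. They allow any weights, but assume a rank $k$ target $L$ with $\|L\|_F^2\le\Lambda\|A\|_F^2$. Their greedy algorithm then reaches cost $Cost(L)+\epsilon\|A\|_F^2$ with rank $O(k\Lambda/\epsilon^2)$. They also treat $\ell_p$ error, where [Woodruff and Yasuda, 2023] later improved the bound. They observe that $\Lambda=1$ always suffices for uniform weights, while for $A=W=I_n$ the natural target has $\Lambda=n$.

**Goals.** The norm assumption concerns a matrix that we do not know. We want to identify the weights for which it holds for *every* input $A$, and to determine how the greedy algorithm behaves when nothing is assumed about the target.

### 1.1 Our results

A sequence of positions $(i_1,j_1),\dots,(i_m,j_m)$ in a mask is *triangular* if $W_{i_aj_a}=1$ for all $a$, and $W_{i_aj_b}=0$ for all $a<b$. The *triangular rank* $\tau(W)$ is the greatest length of such a sequence. This parameter is familiar from communication complexity [Lovász and Saks, 1993]. It is also the combinatorial eluder dimension of the rows with respect to the zero function [Li et al., 2022].

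Let $X_t$ be the matrix, of rank at most $t$, produced by $t$ steps of the greedy algorithm (Algorithm 1 below). Let $[M]_r$ be the rank $r$ truncated SVD of $M$. Our first result is the characterization.

**Theorem 1.** *For a family $\mathcal W$ of masks of arbitrary dimensions, the following are equivalent.*

*(a) $\sup_{W\in\mathcal W}\tau(W)<\infty$.*

*(b) For all $k$ and $\epsilon>0$ there is a $\Lambda$ such that, for all $W\in\mathcal W$ and all $A$, some $L$ of rank at most $k$ satisfies $Cost(L)\le \mathrm{OPT}_k+\epsilon\|A\|_F^2$ and $\|L\|_F^2\le\Lambda\|A\|_F^2$.*

*(c) For all $k$ and $\epsilon>0$ there is a $t$ such that $Cost(X_t)\le \mathrm{OPT}_k+\epsilon\|A\|_F^2$ for all $W\in\mathcal W$ and all $A$.*

*(d) For all $k$ and $\epsilon>0$ there is an $r$ such that $Cost([W\circ A]_r)\le \mathrm{OPT}_k+\epsilon\|A\|_F^2$ for all $W\in\mathcal W$ and all $A$.*

**Remark.** Condition (a) is weaker than the conditions on masks mentioned above. If $W$ is the support of a rank $r$ matrix over *any* field, then $\tau(W)\le r$. An all-ones rectangle contains at most one position of a triangular sequence, so also $(1-\epsilon)\tau(W)\le 2^R$.

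The gap can be very large. Take the mask of non-incident point-line pairs in the projective plane over $\mathbb F_q$, with $n=q^2+q+1$. It is the support of a rank three matrix over $\mathbb F_q$, so $\tau\le3$. Its singular values are $q^2$ and $\sqrt q$, so its real rank is $n$. By the expander mixing lemma its all-ones rectangles have at most $n^2/q$ entries, so $2^R=\Omega(\sqrt n)$.

Our quantitative bounds come from a masked version of the inequality $\|L\|_*^2\le k\|L\|_F^2$, where $\|\cdot\|_*$ is the nuclear norm. Write $\|X\|_W^2=\sum_{i,j}W_{ij}X_{ij}^2$, and define

$$N(1,\tau)=\tau,\qquad N(k,\tau)=\min\{k(2\tau)^{2k},\ 11\tau k^{\tau}\}\quad(k\ge2).$$

**Theorem 2.** *Let $W$ be a mask with $\tau=\tau(W)$. Every $L$ of rank at most $k$ has a completion $M$, meaning that $W\circ M=W\circ L$, with*

$$\|M\|_*^2\le N(k,\tau)\,\|L\|_W^2 .$$

*For $k=1$, the constant $\tau(W)$ is the best possible for every mask.*

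**Theorem 3.** *Let $W$ be a mask with $\tau=\tau(W)$. For all $A$ and all $k,t\geq1$,*

$$Cost(X_t)\le \mathrm{OPT}_k+\frac{4N(k,\tau)}{t}\,\|A\|_W^2 .$$

*Conversely, for every $\epsilon\in(0,1)$ there is an $A$ with $\mathrm{OPT}_1=0$ such that $Cost(X_t)>\epsilon\|A\|_F^2$ for all $t<(1-\epsilon)\tau$.*

**Remark.** The algorithm does not need to know $k$ or $\tau$. The number of steps is polynomial in either parameter when the other is fixed, and we show that no bound polynomial in both is possible (Proposition 15). For masks with an efficient protocol, the bound of [Musco et al., 2021] has the better dependence on $k$. In terms of $\tau$, however, the greedy algorithm is exponentially better than zero-filling (Proposition 14).

For general weights, fix thresholds $0<\beta\le\alpha\le1$. Let $\tau_{\alpha,\beta}(W)$ be the greatest length of a sequence with $W_{i_aj_a}\ge\alpha$ for all $a$, and $W_{i_aj_b}<\beta$ for all $a<b$.

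**Theorem 4.** *For all $W\in[0,1]^{d\times n}$, all $A$ and all $k,t\geq1$,*

$$Cost(X_t)\le \mathrm{OPT}_k+\Big(\alpha+\frac{4N(k,\tau_{\alpha,\beta}(W))}{\beta t}\Big)\|A\|_F^2 .$$

*A family of weight matrices has property (c) of Theorem 1 if and only if for every $\alpha\in(0,1]$ there is a $\beta\in(0,\alpha]$ such that $\tau_{\alpha,\beta}$ is bounded on the family.*

Finally, for masks, we extend the approximation scheme of [Razenshteyn et al., 2016] from bounded real rank to bounded triangular rank.

**Theorem 5.** *Fix $k,\tau$ and $\epsilon>0$. Given a rational matrix $A$, a mask with $\tau(W)\le\tau$ and $\eta>0$, one can find $L$ of rank at most $k$ with $Cost(L)\le(1+\epsilon)\mathrm{OPT}_k+\eta$ in time polynomial in the input length and $\log(1/\eta)$.*

The term $\eta$ is necessary, since $\mathrm{OPT}_k$ can be zero without being attained. The degree of the polynomial depends on $k$, $\tau$ and $\epsilon$.

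### 1.2 Notation and overview

We write $L_i$ for the $i$th row of $L$, and $\|G\|$ for the operator norm of $G$. For a set $S$ of coordinates of a vector or matrix, $\|\cdot\|_{S,p}$ is the $\ell_p$ norm over $S$, and $\|\cdot\|_S=\|\cdot\|_{S,2}$. The entrywise $\ell_p$ norm of a whole matrix is $\|\cdot\|_{F_p}$.

Replacing $L$ by its best scalar multiple does not increase its cost or rank, and ensures that

$$Cost(L)+\|L\|_W^2=\|A\|_W^2. \tag{1}$$

We call such an $L$ *normalized*.

Section 2 proves Theorem 2. Section 3 proves Theorems 3, 4 and 1, and treats $\ell_p$ error. Section 4 proves Theorem 5, and Section 5 gives the two separations mentioned above.

## 2 Completions of small norm

**Outline.** A low rank matrix can be enormous on the unimportant entries. We shrink those entries while keeping the matrix simple. We give three constructions: one for rank one, one that recurses on $k$, and one that recurses on $\tau$.

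To cover general weights, we work with two sets of positions $H\subseteq S\subseteq[d]\times[n]$, whose rows are $H_i\subseteq S_i\subseteq[n]$. For a mask, both sets are its support. A sequence is now triangular if $(i_a,j_a)\in H$ for all $a$ and $(i_a,j_b)\notin S$ for $a<b$. Its positions lie in distinct rows and columns. Throughout this section, $\tau$ is an upper bound on the length of such sequences.

We call $M$ a *shrinkage* of $L$ if $M=L$ on $H$ and every $M_{ij}$ lies between $0$ and $L_{ij}$. Rows with $H_i=\emptyset$ can be set to zero, so we assume there are none, and that $\tau\ge1$.

### 2.1 Rank one targets

**Lemma 6.** *Every matrix $L=uv^T$ has a shrinkage $M$ with $\|M\|_*^2\le\tau\|L\|_S^2$.*

*Proof.* Discard the columns with $v_j=0$, and then the rows whose $H_i$ has become empty, setting $M=0$ on both. Every remaining row has $\rho_i:=\sum_{j\in S_i}v_j^2>0$.

Scan the rows in nondecreasing order of $\rho_i$. If $H_i$ contains an unlabeled column, *select* row $i$ and give every unlabeled $j\in S_i$ the label $\lambda_j=\rho_i$. The selected rows, each paired with a column that caused its selection, form a triangular sequence. So at most $\tau$ rows are selected. The columns labeled by one row contribute at most $1$ to the following sum, and hence

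$$\sum_{j\text{ labeled}}v_j^2/\lambda_j\le\tau .$$

Define $M_{ij}=u_iv_j\min(\rho_i,\lambda_j)/\lambda_j$ for labeled $j$, and $M_{ij}=0$ otherwise. If $(i,j)\in H$, then $j$ is labeled by the end of the step for row $i$, so $\lambda_j\le\rho_i$. Thus $M$ is a shrinkage.

For labeled $j$, the entry $M_{ij}$ is the inner product in $L^2(0,\infty)$ of $u_i\mathbf 1_{[0,\rho_i]}$ and $(v_j/\lambda_j)\mathbf 1_{[0,\lambda_j]}$. The inequality $\|XY^T\|_*\le\|X\|_F\|Y\|_F$ now gives

$$\|M\|_*^2\le\Big(\sum_iu_i^2\rho_i\Big)\Big(\sum_{j\text{ labeled}}v_j^2/\lambda_j\Big)\le\tau\|L\|_S^2. \qquad\square$$

### 2.2 A bound polynomial in the triangular rank

The next lemma splits the rows into a few classes. Within a class, a vector from a given subspace can be stably reconstructed from pivot columns that all rows of the class observe. The choice of pivots resembles adaptive sampling [Deshpande and Vempala, 2006]. For $p\ge1$, let

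$$\Phi_k=(1+\tau^{1/p})^k-1 .$$

**Lemma 7.** *Let $\mathcal V\subseteq\mathbb R^n$ be a subspace of dimension at most $k$. There is a random set $C$ of at most $k\tau^k$ columns, and a random partition of the rows into at most $\tau^k$ classes, such that in every outcome the class of row $i$ is determined by $S_i\cap C$. Each class has a set of columns and a linear map $\mathbb R^n\to\mathcal V$. Denoting these by $U^i$ and $T^i$ for the class of row $i$, we have:*

*(i) $H_i\subseteq U^i$, and $T^ix$ depends only on the coordinates of $x$ in $S_i\cap C$;*

*(ii) $T^ix$ agrees with $x$ on $U^i$ for all $x\in\mathcal V$;*

*(iii) $\mathbb E\|T^ix\|_{U^i,p}^p\le\Phi_k^p\|x\|_{S_i,p}^p$ for all $x\in\mathbb R^n$.*

*Proof.* We use induction on $k$. For $k=0$, take one class, with column set $[n]$ and the zero map. For $k\ge1$, write $\mathcal V=\{(\langle u,v_j\rangle)_{j}:u\in\mathbb R^k\}$.

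We remove rows in rounds. In each round, let $U$ be the union of the $H_i$ over the remaining rows. If $v_j=0$ for all $j\in U$, the remaining rows form a last class, with column set $U$ and the zero map. This class satisfies (i)–(iii). Otherwise, choose a pivot $b\in U$ with probability

$$\mu_b=\|v_b\|_2^p\Big/\sum_{j\in U}\|v_j\|_2^p,$$

and remove the *group* of remaining rows with $b\in S_i$.

There are at most $\tau$ rounds. Indeed, in round $a$ choose a position $(i_a,b_a)\in H$ in a remaining row, with $b_a$ equal to the pivot if there is one. For $a<a'$ we have $b_a\notin S_{i_{a'}}$, so these positions are triangular in reverse order.

Consider a group with pivot $b$ and set $U$. Define $g\in\mathcal V$ by $g_j=\langle v_b,v_j\rangle/\|v_b\|_2^2$. Then $g_b=1$ and $\|g\|_{U,p}^p\le1/\mu_b$. Apply the induction hypothesis to the rows of the group, the sets $H_i\subseteq S_i\cap U$, and the subspace $\{x\in\mathcal V:x_b=0\}$. This subspace has dimension at most $k-1$. The bound $\tau$ remains valid, because the columns of any triangular sequence lie in $U$.

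For a resulting class with data $U',T'$, use the column set $U\cap U'$ and the map

$$Tx=x_bg+T'(x-x_bg).$$

Let $C$ be the set of all pivots. Properties (i) and (ii) follow by induction, and so does the fact that $S_i\cap C$ determines the class. There are at most $\tau^k$ classes, and at most $\tau(1+(k-1)\tau^{k-1})\le k\tau^k$ pivots.

For (iii), fix $i$ and $x$. Let $\xi=|x_b|\,\|g\|_{U,p}$ for the round that removes $i$, with $\xi=0$ if that round has no pivot. Conditioned on its past, each round contributes at most $\sum_{b\in S_i:\mu_b>0}\mu_b|x_b|^p/\mu_b$ to $\mathbb E\xi^p$. Thus $\mathbb E\xi^p\le\tau\|x\|_{S_i,p}^p$. We also have $\|x-x_bg\|_{S_i\cap U,p}\le\|x\|_{S_i,p}+\xi$. Minkowski's inequality and the induction hypothesis give

$$\big(\mathbb E\|T^ix\|_{U^i,p}^p\big)^{1/p}\le\big(\tau^{1/p}+\Phi_{k-1}(1+\tau^{1/p})\big)\|x\|_{S_i,p}=\Phi_k\|x\|_{S_i,p}. \qquad\square$$

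It follows that $H$ can be enlarged to a block pattern without greatly increasing the mass of a given low rank matrix.

**Lemma 8.** *For every $L$ of rank at most $k$, there is a mask $\overline W$ that equals $1$ on $H$, has at most $\tau^k$ distinct nonzero rows, and satisfies $\|\overline W\circ L\|_{F_p}\le\Phi_k\|L\|_{S,p}$. The matrix $\overline W\circ L$ is a shrinkage of $L$ of rank at most $k\tau^k$.*

*Proof.* Apply Lemma 7 to the row space of $L$, and let row $i$ of $\overline W$ be the indicator of $U^i$. By (ii) and (iii), $\mathbb E\|\overline W\circ L\|_{F_p}^p\le\Phi_k^p\|L\|_{S,p}^p$, so some outcome satisfies the bound. Each class contributes at most $k$ to the rank. $\square$

### 2.3 A bound polynomial in the target rank

Our last construction uses leverage scores, which [Musco et al., 2021] used to control the hidden entries of masks with few zeros per column. We apply them along a tree.

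The nodes of the tree are sequences $\sigma$ of columns. Each node has a nonempty set of rows $R_\sigma$ and the set of columns $U_\sigma=\bigcup_{i\in R_\sigma}H_i$. The root is the empty sequence and has all the rows. For $j\in U_\sigma$, the child $\sigma j$ has the rows $\{i\in R_\sigma:j\notin S_i\}$, and exists if this set is nonempty.

Every node has depth at most $\tau-1$. To see this, take a node $(j_1,\dots,j_h)$. For each $a\le h$, choose a row $i_a$ of the node $(j_1,\dots,j_{a-1})$ with $j_a\in H_{i_a}$. Append a position of $H$ in a row of the last node. These $h+1$ positions are triangular in reverse order.

Given a subspace $\mathcal V$ of dimension at most $k$, let $P_\sigma$ be the orthogonal projection of $\mathbb R^{U_\sigma}$ onto the restriction of $\mathcal V$ to $U_\sigma$. Its diagonal entries $\ell^\sigma_j$ sum to at most $k$, and $x_j^2\le\ell_j^\sigma\|x\|_{U_\sigma}^2$ for $x\in\mathcal V$. The leverage that row $i$ misses at $\sigma$ is

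$$\lambda_i(\sigma)=\sum_{j\in U_\sigma\setminus S_i}\ell^\sigma_j .$$

**Lemma 9.** *Let $0<\delta<1$. Every $L$ of rank at most $k$ has a shrinkage $M$ with*

$$\|M\|_*^2\le\frac{k}{1-\delta}\sum_{h=0}^{\tau-1}\Big(\frac k\delta\Big)^h\|L\|_S^2,\qquad \sum_{(i,j)\notin S}M_{ij}^2\le\frac{\delta}{1-\delta}\|L\|_S^2 .$$

*Proof.* Let $\mathcal V$ be the row space of $L$. Each row $i$ takes a random walk from the root. It stops at $\sigma$ if $\lambda_i(\sigma)\le\delta$. Otherwise it moves to $\sigma j$, for $j\in U_\sigma\setminus S_i$, with probability $\ell_j^\sigma/\lambda_i(\sigma)$. The walk visits only nodes with $i\in R_\sigma$, so it stops. Let $\pi_i(\sigma)$ be the probability that it stops at $\sigma$.

At a stopping node we have $\|L_i\|^2_{U_\sigma\setminus S_i}\le\delta\|L_i\|^2_{U_\sigma}$, and therefore

$$\|L_i\|_{U_\sigma}^2\le\frac{\|L_i\|_{S_i}^2}{1-\delta},\qquad \|L_i\|_{U_\sigma\setminus S_i}^2\le\frac{\delta\|L_i\|_{S_i}^2}{1-\delta}. \tag{2}$$

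Define $M^\sigma_{ij}=\pi_i(\sigma)L_{ij}\mathbf 1[j\in U_\sigma]$ and $M=\sum_\sigma M^\sigma$. Since $H_i\subseteq U_\sigma$ at every stopping node of row $i$, the matrix $M$ is a shrinkage. The second bound of the lemma follows from (2) by convexity.

For the first bound, let $m(\sigma)=1$ at the root and $m(\sigma j)=m(\sigma)\ell_j^\sigma/\delta$. Then $\pi_i(\sigma)\le m(\sigma)$ for every $i$, and the values of $m$ at depth $h$ sum to at most $(k/\delta)^h$. Each $M^\sigma$ has rank at most $k$, so by (2),

$$\|M^\sigma\|_*^2\le k\|M^\sigma\|_F^2\le\frac{k\,m(\sigma)}{1-\delta}\sum_i\pi_i(\sigma)\|L_i\|_{S_i}^2 .$$

Take square roots, sum over $\sigma$ and apply Cauchy–Schwarz, using $\sum_\sigma\pi_i(\sigma)=1$. $\square$

We now combine the three constructions. With $p=2$, Lemma 8 bounds the squared nuclear norm with the constant $k\tau^k(1+\sqrt\tau)^{2k}\le k(2\tau)^{2k}$. With $k\ge2$ and $\delta=\tau/(\tau+1)$, the constant in Lemma 9 is at most $2e(\tau+1)k^\tau\le11\tau k^\tau$. Together with Lemma 6, this shows that every $L$ of rank at most $k$ has a shrinkage $M$ with

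$$\|M\|_*^2\le N(k,\tau)\|L\|_S^2. \tag{3}$$

*Proof of Theorem 2.* The inequality is (3), with $H=S$ the support of $W$.

For sharpness, take a triangular sequence of length $\tau$ and $s\in(0,1)$. Let $L_{i_aj_b}=s^{a-b}$, with all other entries zero. (The $2\times2$ case appears in [Gillis and Glineur, 2011].) Then $L$ has rank one and $\|L\|_W^2\le\tau+\tau^2s^2$. Every completion satisfies $\|M\|_*\ge\sum_aM_{i_aj_a}=\tau$. Now let $s\to0$. $\square$

## 3 Algorithms with additive error

### 3.1 Algorithm and analysis

We use the algorithm of [Bhaskara et al., 2021], changing only the number of iterations. Ties may be broken arbitrarily.

**Algorithm 1** Greedy weighted low rank approximation

1. Set $X_0=0$.
2. For $t=0,1,2,\dots$, let $z$ be a top unit left singular vector of $G_t=W\circ(A-X_t)$. Obtain $X_{t+1}$ by treating each column $x$ of $X_t$ as follows.
   - Replace $x$ by the vector of least cost on the line $x+\mathbb Rz$.
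   - Replace the result by its scalar multiple of least cost.

The algorithm competes with every matrix of small nuclear norm, whatever its rank. The argument is the standard one for greedy methods, as in [Shalev-Shwartz et al., 2011].

**Lemma 10.** *For every matrix $M$ and every $t\ge1$, $Cost(X_t)\le Cost(M)+4\|M\|_*^2/t$.*

*Proof.* Let $h_t=Cost(X_t)-Cost(M)$, which is nonincreasing. We may assume $M\neq0$. The rescaling step ensures $\langle G_t,X_t\rangle=0$. By convexity,

$$h_t\le2\langle G_t,M-X_t\rangle\le2\|G_t\|\,\|M\|_* .$$

Since the weights are at most $1$, adding $zz^TG_t$ to $X_t$ decreases the cost by at least $\|z^TG_t\|_2^2=\|G_t\|^2$. The algorithm does at least as well. So while $h_{t+1}>0$, we have $h_{t+1}\le h_t-h_t^2/(4\|M\|_*^2)$, and hence $1/h_{t+1}\ge1/h_t+1/(4\|M\|_*^2)$. Summing proves the lemma. $\square$

Our lower bounds use inputs on which each step fits only one entry.

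**Lemma 11.** *Let $(i_a,j_a)$, for $a\in[m]$, be positions of positive weight in distinct rows and columns. Let $A$ have entries $c_a>0$ there and zeros elsewhere, where the numbers $W_{i_aj_a}c_a$ are distinct. Then for $t\le m$, $X_t$ agrees with $A$ at $t$ of these positions and vanishes at all other positions of positive weight. If $W$ is a mask, the same holds for $[W\circ A]_t$.*

*Proof.* Suppose the claim holds for some $t<m$. Then $G_t$ consists of the entries $W_{i_aj_a}c_a$ at the unfitted positions, so $z=\pm e_{i_a}$ for one unfitted $a$. The line search makes row $i_a$ agree with $A$ wherever the weight is positive, and changes no other row. On its positions of positive weight, each column is now either exact or zero. Rescaling preserves these values. The claim about the SVD is immediate. $\square$

Suppose further that these positions witness $\tau_{\alpha,\beta}(W)\ge m$, and that $c_a\in[1,2]$. For $s\in(0,1)$, the rank one matrix with entries $c_as^{a-b}$ at $(i_a,j_b)$ and zeros elsewhere shows that

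$$\mathrm{OPT}_1\le4m^2(s^2+\beta s^{-2m}). \tag{4}$$

For a mask we can let $\beta\to0$ and then $s\to0$, so $\mathrm{OPT}_1=0$.

*Proof of Theorem 3.* Let $L$ be normalized, of rank at most $k$, and let $M$ be its completion from Theorem 2. Then $Cost(M)=Cost(L)$, and $\|M\|_*^2\le N(k,\tau)\|A\|_W^2$ by (1). Apply Lemma 10 and take the infimum over $L$.

For the converse, apply Lemma 11 to a triangular sequence of length $\tau$, with distinct $c_a\geq1$ close to $1$. Then $\mathrm{OPT}_1=0$, while $Cost(X_t)/\|A\|_F^2$ is as close as we wish to $1-t/\tau$ for all $t\le\tau$. $\square$

*Proof of Theorem 4.* Let $H$ and $S$ be the sets of positions of weight at least $\alpha$ and at least $\beta$. For any shrinkage $M$ of $L$, we have $|A_{ij}-M_{ij}|\le\max(|A_{ij}-L_{ij}|,|A_{ij}|)$. Since $M=L$ on $H$,

$$Cost(M)\le Cost(L)+\alpha\|A\|_F^2 .$$

For normalized $L$, we also have $\|L\|_S^2\le\|A\|_F^2/\beta$. The stated bound follows from (3) and Lemma 10, with $M=0$ if $H$ is empty. Taking $\alpha=\min(1,\epsilon/2)$ shows that the condition on the family is sufficient.

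Suppose the condition fails for some $\alpha$. Given $t\geq1$, put $m=2t$. Choose $s$ and then $\beta\le\alpha$ so that the right side of (4) is at most $\alpha m/8$. Choose $W$ in the family with $\tau_{\alpha,\beta}(W)\ge m$, and $A$ as in Lemma 11 with $c_a\in[1,2]$. Then $Cost(X_t)\ge\alpha m/2$ and $\|A\|_F^2\le4m$. Thus $Cost(X_t)>\mathrm{OPT}_1+(\alpha/16)\|A\|_F^2$, and (c) fails. $\square$

### 3.2 When the norm assumption is automatic

The shrinkages above can have rank greater than $k$. To return to rank $k$, we use the block structure in Lemma 8 to pass to a problem of bounded size.

*Proof of Theorem 1.* We may assume $\epsilon\le1$ and $W\circ A\ne0$. Under (a), let $\tau$ bound the triangular ranks in the family.

*(a) implies (b).* Take a normalized $L$ of rank at most $k$ with $Cost(L)\le \mathrm{OPT}_k+(\epsilon/2)\|A\|_F^2$. Let $\overline W\ge W$ be the mask from Lemma 8 with $p=2$. By (1),

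$$\rho:=\|\overline W\circ L\|_F\le\Phi_k\|A\|_F .$$

If $\rho=0$, the zero matrix satisfies (b), so assume $\rho>0$.

Group equal rows of $\overline W$ into types, and do the same for columns. There are at most $m=2^{\tau^k}$ types of each kind. For each row type, choose an orthonormal basis of the column space of $L$ restricted to the rows of that type, and extend its vectors by zeros. Let $Q$ have all these vectors as columns. Define $Q'$ in the same way from the column types and the row space.

Both $Q$ and $Q'$ have at most $km$ columns, which are orthonormal, and $L=QYQ'^T$ for some $Y$ of rank at most $k$. Since $\overline W$ is constant on each pair of types, there is a mask $B$, of the same size as $Y$, such that

$$\overline W\circ(QY'Q'^T)=Q(B\circ Y')Q'^T\quad\text{for all }Y'.$$

In particular, $\|B\circ Y\|_F=\rho$. The set

$$\{B\circ Y':\operatorname{rank}Y'\le k,\ \|B\circ Y'\|_F\le1\}$$

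is bounded, so it contains a finite $\epsilon/(6\Phi_k)$-net of itself. For each net point, fix one preimage $Y'$ of rank at most $k$. There are finitely many masks $B$ of size at most $km\times km$. Hence all these preimages have Frobenius norm at most some $K=K(k,\tau,\epsilon)$.

Let $Y'$ be the preimage of a net point nearest to $B\circ Y/\rho$, and put $L'=\rho\,QY'Q'^T$. Then $L'$ has rank at most $k$, and $\|L'\|_F\le K\Phi_k\|A\|_F$. Moreover,

$$\|L'-L\|_W\le\|B\circ(\rho Y'-Y)\|_F\le(\epsilon/6)\|A\|_F .$$

Since $Cost(L)\le\|A\|_F^2$, it follows that $Cost(L')\le Cost(L)+(\epsilon/3+\epsilon^2/36)\|A\|_F^2$. This proves (b) with $\Lambda=K^2\Phi_k^2$.

*(b) implies (c).* This is the theorem of [Bhaskara et al., 2021]. It also follows from Lemma 10, since $\|L\|_*^2\le k\Lambda\|A\|_F^2$.

*(a) implies (d).* We show that any $r\ge18(4k/\epsilon)^\tau/\epsilon$ works. Scale so that $\|A\|_W=1$, and let $L$ be normalized, of rank at most $k$. Lemma 9 with $\delta=\epsilon/4$ gives an $M$ with

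$$\|W\circ A-M\|_F^2\le Cost(L)+\epsilon/3\le4/3,\qquad\|M\|_*^2\le2k(4k/\epsilon)^{\tau-1}.$$

Hence $\|M-[M]_r\|_F\le\|M\|_*/\sqrt r\le\epsilon/6$. By optimality of the SVD and the triangle inequality,

$$Cost([W\circ A]_r)\le\|W\circ A-[W\circ A]_r\|_F^2\le\|W\circ A-[M]_r\|_F^2\le Cost(L)+\epsilon .$$

Take the infimum over $L$.

*Each of (c) and (d) implies (a).* Take $k=1$ and $\epsilon=1/2$. On the instance in the converse of Theorem 3, Lemma 11 shows that both methods need rank at least $\tau(W)/2$. $\square$

### 3.3 Unconditional result for $\ell_p$ error

Let $Cost_p(L)=\sum_{i,j}W_{ij}|A_{ij}-L_{ij}|^p$, and let $\mathrm{OPT}_{k,p}$ be its infimum over rank at most $k$. Fix $p>2$. Theorem 2 of [Bhaskara et al., 2021] assumes a rank $r$ target $M$ with $\|M\|_{F_p}^p\le\Lambda\|A\|_{F_p}^p$. It efficiently finds a matrix of rank $O_p(r^2\Lambda^{2/p}/\epsilon^{1+2/p})$ and cost at most $Cost_p(M)+\epsilon\|A\|_{F_p}^p$. Lemma 8 supplies such a target.

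**Corollary 12.** *For $p>2$, any $A$ and any mask with $\tau=\tau(W)$, one can efficiently find a matrix of rank $O_p(k^2(2\tau)^{3k}/\epsilon^{1+2/p})$ and cost at most $\mathrm{OPT}_{k,p}+\epsilon\|A\|_{F_p}^p$.*

*Proof.* It suffices to compete with rank $k$ matrices $L$ that cost no more than the zero matrix. These satisfy $\|W\circ L\|_{F_p}\le2\|A\|_{F_p}$. Lemma 8 gives a target of the same cost, with $r=k\tau^k$ and $\Lambda^{2/p}=4\Phi_k^2\le4(4\tau)^k$. $\square$

## 4 Relative error with no increase in rank

**Outline.** We show that a near-optimal solution has its row and column spaces inside subspaces of bounded dimension, taken from a list of polynomial length. We then finish with a polynomial system solver, as in [Razenshteyn et al., 2016].

In this section $H=S$ is the support of the mask, and $p=2$. For $C\subseteq[n]$, let $\mathcal Z(C)\subseteq\mathbb R^d$ be the span of the vectors

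$$\big(A_{ib}\,\mathbf 1[S_i\cap C=E]\big)_{i\in[d]},\qquad b\in E\subseteq C.$$

Its dimension is at most $|C|2^{|C|}$.

**Lemma 13.** *Let $L$ have rank at most $k$ and row space $\mathcal V$. There is a set $C$, of size bounded in terms of $k,\tau,\epsilon$, and a matrix $Y$ with rows in $\mathcal V$ and columns in $\mathcal Z(C)$, such that $Cost(Y)\le(1+\epsilon)Cost(L)$.*

*Proof.* Rows with $S_i=\emptyset$ are set to zero. Fix another row $i$. Let $y\in\mathcal V$ minimize $\|A_i-y\|_{S_i}^2$, and call the minimum $\gamma$. We estimate $y$ coarsely and then correct the estimate, using the same randomness for all rows.

The coarse estimate is $\tilde y=T^iA_i$, from Lemma 7. On $S_i$ we have $\tilde y-y=T^i(A_i-y)$, so $\mathbb E\|\tilde y-y\|_{S_i}^2\le\Phi_k^2\gamma$. Let $r$ equal $A_i-\tilde y$ on $S_i$, and zero elsewhere. By the normal equations for $y$,

$$\|r\|_2^2=\gamma+\|\tilde y-y\|_{S_i}^2,\qquad\text{so}\qquad\mathbb E\|r\|_2^2\le(1+\Phi_k^2)\gamma .$$

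For the correction we use the tree of Section 2.3. Every node $\sigma$ independently draws a *test list* and a *sample list*, each of $q$ independent draws. A draw is $j\in U_\sigma$ with probability $\ell^\sigma_j/k$, and is blank with the remaining probability.

Row $i$ starts at the root. If the test list at $\sigma$ has a column outside $S_i$, the row moves to $\sigma j$ for the first such column $j$. Otherwise it stops. On reaching $\sigma$, it stops with probability $(1-\lambda_i(\sigma)/k)^q$. It visits at most $\tau$ nodes, and $x(1-x/k)^q\le k/q$ for $x\in[0,k]$. So the value $\lambda$ of $\lambda_i$ at the stopping node satisfies $\mathbb E\lambda\le\tau k/q$.

At the stopping node $\sigma$, work in $\mathbb R^{U_\sigma}$, noting that $S_i\subseteq U_\sigma$. Put $P=P_\sigma$ and

$$w=\frac1q\sum_{j\in\text{sample list}}\frac{k\,r_j}{\ell_j^\sigma}\,Pe_j .$$

Extend $w$ to a vector of $\mathcal V$ by a linear map fixed for each node, and let $Y_i=\tilde y+w$. Over the sample list, $\mathbb Ew=Pr$ and $\mathbb E\|w-Pr\|_2^2\le(k/q)\|r\|_2^2$.

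To bound the bias, let $D$ be the coordinate projection onto $S_i$, let $B=P(I-D)P$, and let $\Delta$ be $y-\tilde y$ restricted to $U_\sigma$. The normal equations give $Pr=PD\Delta=\Delta-B\Delta$. Since $0\preceq B\preceq P$, we have $\|B\|^2\le\operatorname{tr}B=\lambda$. As $B$ commutes with $PDP=P-B$,

$$\|DB\Delta\|_2^2=\langle B\Delta,(P-B)B\Delta\rangle\le\lambda\langle\Delta,(P-B)\Delta\rangle=\lambda\|D\Delta\|_2^2\le\lambda\|r\|_2^2 .$$

The two stages are independent. Adding the squared bias and the variance gives

$$\mathbb E\|A_i-Y_i\|_{S_i}^2=\gamma+\mathbb E\|Y_i-y\|_{S_i}^2\le\Big(1+\frac{(\tau+1)k(1+\Phi_k^2)}{q}\Big)\gamma .$$

Choose $q=\lceil(\tau+1)k(1+\Phi_k^2)/\epsilon\rceil$. Summing over the rows, we can fix an outcome with $Cost(Y)\le(1+\epsilon)Cost(L)$.

At most $\sum_{h<\tau}q^h$ nodes can be reached through the test lists. Let $C$ consist of the columns in both lists of these nodes, together with the pivots from Lemma 7. Then $Y_i$ is a linear function of $(A_{ib})_{b\in S_i\cap C}$, and this function depends on $i$ only through $S_i\cap C$. So the columns of $Y$ lie in $\mathcal Z(C)$. $\square$

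*Proof of Theorem 5.* Assume $\epsilon\le1$. Apply Lemma 13, with $\epsilon/3$, to any $L$ of rank at most $k$. Since $\tau(W^T)=\tau(W)$, we can apply it again to the transpose of the result. The second application keeps the columns in $\mathcal Z(C)$, and puts the rows in the analogous space $\mathcal Z'(C')$ for a bounded set of rows $C'$. The resulting matrix has rank at most $k$ and cost at most $(1+\epsilon)Cost(L)$.

The algorithm tries all pairs $C,C'$ of the permitted size. For each pair, let $Z,Z'$ be the rational matrices of spanning vectors of the two spaces. The function $Cost(ZFF'^TZ'^T)$, where $F$ and $F'$ have $k$ columns, is a polynomial of degree at most four in a bounded number of variables.

For fixed degree and number of variables, one can decide in polynomial time whether a strict polynomial inequality has a real solution, and find a rational solution if so [Basu et al., 1996]. Binary search therefore finds a point within $\eta$ of the infimum. We return the best matrix over all pairs. $\square$

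## 5 Two separations

Theorem 1 says that the greedy algorithm and zero-filling succeed on the same families. For fixed $k$ and $\epsilon$, our bounds on their ranks are $\mathrm{poly}(\tau)$ and $2^{O(\tau)}$. The next result shows that the exponential is necessary for zero-filling.

**Proposition 14.** *Let $W$ be a uniformly random $n\times n$ mask. With probability $1-o(1)$, we have $\tau(W)\le4\log_2n$, while for the all-ones input $A$, zero-filling needs rank $\Omega(n)$ to reach cost $\|A\|_W^2/8$.*

*Proof.* The expected number of triangular sequences of length $m$ is at most $n^{2m}2^{-m(m+1)/2}$. This is at most $n^{-2}$ for $m=\lceil4\log_2n\rceil$.

Let $E=W-A/2$. With high probability $\|A\|_W^2\ge n^2/3$ and $\|E\|=O(\sqrt n)$ [Vershynin, 2018, Theorem 4.4.5]. For $r\ge1$, the matrix $[W]_r-A/2$ has rank at most $r+1$ and operator norm at most $\sigma_{r+1}(W)+\|E\|\le2\|E\|$. Hence

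$$Cost([W]_r)^{1/2}\ge\tfrac12\|A\|_W-O(\sqrt{rn}). \qquad\square$$

In contrast, on such a mask the greedy algorithm competes with any fixed rank after $\mathrm{polylog}(n)/\epsilon$ steps. This holds for all $A$ at once, including inputs that are coherent or chosen after the mask.

Finally, one might hope to replace $N(k,\tau)$ by $k\tau$. The set system of [Frankl and Wilson, 1981] rules out every polynomial.

**Proposition 15.** *For infinitely many $k$, there is a mask with $\tau(W)\le k$ and an input with $\mathrm{OPT}_k=0$ on which the greedy algorithm needs $k^{\Omega(\log k/\log\log k)}$ steps to reach cost $\|A\|_F^2/2$.*

*Proof.* Let $q$ be prime and $k=q^{3q}$. Index the rows and columns by the subsets of $[q^3]$ of size $q^2-1$, so that $n\ge q^{q^2-1}$. Over any field, a matrix whose $(x,y)$ entry is a polynomial of degree at most $q-1$ in $|x\cap y|$ has rank at most $\sum_{s<q}\binom{q^3}{s}\le k$.

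Let $W_{xy}=1$ exactly when $|x\cap y|\equiv-1\pmod q$. This is the support of $\prod_{s=0}^{q-2}(|x\cap y|-s)$ over $\mathbb F_q$, so $\tau(W)\le k$. The real matrix

$$L_{xy}=\prod_{s=1}^{q-1}\big(|x\cap y|-(sq-1)\big)$$

also has rank at most $k$, and $W\circ L$ is a nonzero multiple of the identity. Rescaling the rows of $L$ shows that $\mathrm{OPT}_k=0$ for every diagonal $A$. If the diagonal entries are distinct and close to $1$, Lemma 11 shows that $\Omega(n)$ steps are needed. $\square$

## 6 Conclusion

Triangular rank determines for which masks the norm assumption holds on every input, and when the greedy algorithm and zero-filling have dimension-free guarantees. [Musco et al., 2021] ask for a parameter of the mask that captures the difficulty of the problem. Our characterization answers this for these two methods only. It is not a hardness result, since the identity mask has large triangular rank and is easy.

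Two quantitative questions remain. The value of $\Lambda$ in Theorem 1(b) comes from compactness, and our bound on it is explicit only when the rank may grow to $k\tau^k$. Also, for $k=\tau$, the best constant in Theorem 2 lies between $k^{\Omega(\log k/\log\log k)}$ and $k^{O(k)}$.

## References

[Basu et al., 1996] Basu, S., Pollack, R., and Roy, M.-F. (1996). On the combinatorial and algebraic complexity of quantifier elimination. *Journal of the ACM*, 43(6):1002–1045.

[Bhaskara et al., 2021] Bhaskara, A., Ruwanpathirana, A. K., and Wijewardena, M. (2021). Additive error guarantees for weighted low rank approximation. In *ICML*.

[Deshpande and Vempala, 2006] Deshpande, A. and Vempala, S. (2006). Adaptive sampling and fast low-rank matrix approximation. In *APPROX-RANDOM*.

[Frankl and Wilson, 1981] Frankl, P. and Wilson, R. M. (1981). Intersection theorems with geometric consequences. *Combinatorica*, 1(4):357–368.

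[Gillis and Glineur, 2011] Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 32(4):1149–1165.

[Li et al., 2022] Li, G., Kamath, P., Foster, D. J., and Srebro, N. (2022). Understanding the eluder dimension. In *NeurIPS*. arXiv:2104.06970.

[Lovász and Saks, 1993] Lovász, L. and Saks, M. (1993). Communication complexity and combinatorial lattice theory. *Journal of Computer and System Sciences*, 47(2):322–349.

[Musco et al., 2021] Musco, C., Musco, C., and Woodruff, D. P. (2021). Simple heuristics yield provable algorithms for masked low-rank approximation. In *ITCS*. arXiv:1904.09841.

[Razenshteyn et al., 2016] Razenshteyn, I., Song, Z., and Woodruff, D. P. (2016). Weighted low rank approximations with provable guarantees. In *STOC*, pages 250–263.

[Shalev-Shwartz et al., 2011] Shalev-Shwartz, S., Gonen, A., and Shamir, O. (2011). Large-scale convex minimization with a low-rank constraint. In *ICML*.

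[Vershynin, 2018] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[Woodruff and Yasuda, 2023] Woodruff, D. P. and Yasuda, T. (2023). New subset selection algorithms for low rank approximation: Offline and online. In *STOC*. arXiv:2304.09217.

[Woodruff and Yasuda, 2024] Woodruff, D. P. and Yasuda, T. (2024). Reweighted solutions for weighted low rank approximation. In *ICML*. arXiv:2406.02431.
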